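\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ccal}{\mathcal C}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Ical}{\mathcal I}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\Mprop}{\mathcal M^{\mathrm{prop}}}
\newcommand{\Prb}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\VC}{\operatorname{VCdim}}

\title{Enlarging a VC Class Does Not Make\\Optimal Learning Proper}
\author{Claude}
\date{Autonomous unpublished manuscript}

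\begin{document}
\maketitle

\begin{abstract}
A binary class of finite VC dimension is learnable from $O(1/\varepsilon)$ examples, but proper learning can cost an extra factor of $\log(1/\varepsilon)$. In the standard examples, adding concepts to the class removes this cost. We show that such a repair is not always possible. There is a countable class of VC dimension at most eight such that every class containing it has infinite VC dimension or infinite dual Helly number. Hence no class containing it is properly learnable from
\[
o\!\left(\frac1\varepsilon\log\frac1\varepsilon\right)
\]
examples. The concepts are built from cyclic shifts of a ranking, glued along the edges of sparse hypergraphs. A bounded Helly number forces cyclic triangles, and their effects accumulate until a large set is shattered. In contrast, the repair is possible for every class of finite Littlestone dimension, with no increase in VC dimension.
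\end{abstract}

\section{Introduction}

Is improper learning ever essential, or does it only indicate that the hypothesis class was chosen too small? In binary classification this is a question about rates. At fixed VC dimension and confidence, empirical risk minimization learns from $O(\varepsilon^{-1}\log(1/\varepsilon))$ examples \cite{blumer1989}, while majority votes attain the optimal $O(\varepsilon^{-1})$ \cite{hanneke2016}. For singletons on an infinite domain, every proper learner pays the logarithm. Once the empty set is added to the class, a proper learner is optimal.

Bousquet, Hanneke, Moran, and Zhivotovskiy identified the parameter behind this example \cite{bousquet2020}. A VC class with finite dual Helly number is properly learnable at rate $1/\varepsilon$. A class with arbitrarily large hollow stars, which are minimal unrealizable samples, is not. Optimal learning would therefore reduce to proper learning if every VC class were contained in a VC class of finite dual Helly number. We ask whether such a class always exists.

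This question is where two published problems meet, although we have not seen it stated in exactly this form. Asilis et al. asked whether every learnable class is contained in a properly learnable one \cite{asilis2025}. A recent counterexample uses infinitely many labels \cite{asilis2026}. It shows that the range of every successful learner is unlearnable, and this cannot happen with two labels, even at the optimal rate \cite{adenali2024}. Separately, Chase et al. studied embeddings into extremal classes, following Floyd and Warmuth \cite{floyd1995} and naming optimal proper learning as one motivation. They proved that the dimension may have to grow from $d$ to $2^d-1$, and asked whether some function of $d$ suffices \cite{chase2024}. Their proof uses the contractibility of extremal classes. A class of small Helly number need not even be connected.

Our construction resembles Hou's counterexample to local regularization \cite{hou2026} in two respects. First, an edge is determined by two of its vertices, which keeps the dimension small, while a choice made at one vertex cannot suit every edge through it. Second, no ranking agrees with a cyclic triangle. In Hou's argument the learner supplies the ranking and the instance supplies the tournament. Here these roles are reversed: the concepts are rankings, and the larger class is forced to supply a tournament with a cycle.

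Call any class $\Hcal\supseteq\Ccal$ an \emph{envelope} of $\Ccal$, and let $\Mprop_{\Hcal}$ denote its proper sample complexity.

\begin{theorem}[Main theorem]\label{thm:main}
There is a countable binary class $\Ccal$ with $\VC(\Ccal)\le8$ such that every envelope of finite VC dimension has arbitrarily large hollow stars. Consequently, every envelope $\Hcal$ satisfies
\[
\limsup_{\varepsilon\to0}
\frac{\Mprop_{\Hcal}(\varepsilon,\delta)}{\varepsilon^{-1}\log(1/\varepsilon)}
\ge\frac12
\qquad\text{for every }\delta\in(0,1).
\]

The obstruction also occurs in finite classes. For every $n\ge3$ there is a finite class $\Ccal_n$ with $\VC(\Ccal_n)\le8$, each of whose envelopes shatters $n$ points or has a hollow star with at least $n$ points.
\end{theorem}

The rate is tight, because empirical risk minimization over $\Ccal$ itself attains it. The proof has two stages. In the first, repeated cyclic triangles force a concept that separates one point from many others, although each original concept separates that point from at most one of them. In the second, such concepts are used to place every binary pattern on a common set of points.

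\section{Preliminaries}

Let $\Hcal\subseteq\{0,1\}^{\Xcal}$ be nonempty. A labeled set is realizable if some $h\in\Hcal$ agrees with all of its labels. A \emph{hollow star} is a labeling of finitely many distinct points that is not realizable, although each of its proper subsets is. The \emph{dual Helly number} is the least $k$ such that every unrealizable labeled set has an unrealizable subset of size at most $k$. It is at least the size of every hollow star.

A learner for $\Hcal$ is proper if its output always belongs to $\Hcal$. It may be randomized. We write $\Mprop_{\Hcal}(\varepsilon,\delta)$ for the least number of independent examples from which some proper learner achieves error at most $\varepsilon$, with probability at least $1-\delta$, on every $\Hcal$-realizable distribution. Logarithms are natural, and $[n]=\{1,\ldots,n\}$.

We use the absence of large hollow stars only through a closure property. It is a version of the classical link between Helly properties and near-unanimity operations \cite{baker1975}, and is related to the projection number of \cite{bousquet2020}.

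\begin{definition}[Consensus]\label{def:consensus}
Let $n\ge3$. A function $h$ is a \emph{consensus} of $h_1,\ldots,h_n$ if $h(x)=b$ whenever at least $n-1$ of the values $h_1(x),\ldots,h_n(x)$ equal $b$. A class is \emph{$n$-closed} if it contains a consensus of every $n$-tuple of its members.
\end{definition}

\begin{remark}[Freedom of the envelope]\label{rem:freedom}
A consensus is unconstrained wherever the vote is less than nearly unanimous. Its value at such a point need not be a function of the votes, and our lower bound must handle every choice. Note also that the restriction of an $n$-closed class to a subset of its domain is $n$-closed.
\end{remark}

\begin{lemma}\label{lem:closed}
On a finite domain, a class whose hollow stars all have fewer than $n$ points is $n$-closed.
\end{lemma}

\begin{proof}
Given $h_1,\ldots,h_n$, consider the labels prescribed by Definition~\ref{def:consensus}. Each is violated by at most one $h_\theta$, so any $n-1$ of them are realizable. If they were not realizable together, a minimal unrealizable subset would be a hollow star with at least $n$ points.
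\end{proof}

Both stages of the construction use the following sparse families. The proof is the deletion argument of Erd\H{o}s and Hajnal \cite{erdos1966}, in the form used for lifts of relational structures \cite{feder1998}. A \emph{lift} of a tuple $\tau\in B^q$ is a $q$-tuple of distinct elements of $B\times[L]$ whose first coordinates form $\tau$.

\begin{lemma}[Sparse lifts]\label{lem:lifts}
Let $B$ be finite, let $\tau_1,\ldots,\tau_r\in B^q$ with $q\ge2$, and let $\eta\in(0,1]$ and $K\ge1$. The tuples $\tau_a$ need not be distinct. For some $L$ there are families $E_a$ of lifts of $\tau_a$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Two different members of $E_1\sqcup\cdots\sqcup E_r$ share at most one element.
\item If $U\subseteq B\times[L]$ contains at least $\eta L$ elements above each entry of $\tau_a$, then more than $KL$ members of $E_a$ lie entirely in $U$.
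\end{enumerate}
\end{lemma}

\begin{proof}
Choose an integer $\lambda$ with $\eta^q\lambda\ge8|B|+2K+2$. For each $a$, draw $\lambda L$ tuples above $\tau_a$, with all second coordinates independent and uniform. Fix $a$ and $U$ as in (ii). Each draw lies in $U$ with probability at least $\eta^q$. By the Chernoff bound, fewer than $(K+1)L$ draws do so with probability at most $e^{-|B|L}$. There are at most $r2^{|B|L}$ pairs $(a,U)$, so with probability tending to one as $L\to\infty$, this happens for none of them.

The expected number of draws with a repeated element is at most $r\lambda q^2$. The expected number of pairs of draws sharing two distinct elements is at most $(r\lambda)^2q^4$. Neither bound depends on $L$. By Markov's inequality, for large $L$ there is an outcome that has the property above and in which deleting fewer than $L$ draws removes all of these defects.
\end{proof}

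\section{The Condorcet class}

Fix $n\ge3$. The basic object is Condorcet's profile on the vertices $0,1,\ldots,n$. For $\theta\in[n]$, consider the ranking
\[
\theta\prec\theta+1\prec\cdots\prec n\prec0\prec\cdots\prec\theta-1,
\]
and orient each pair from its earlier to its later vertex. Identify a pair $a<b$ with the interval $I=\{a+1,\ldots,b\}$, and give it label $1$ when it is oriented $a\to b$. Ranking $\theta$ then assigns $I$ the label $\ind\{\theta\notin I\}$. We need only the consecutive pairs and the pairs containing $0$, that is,
\[
\Ical=\bigl\{\{\theta\}:\theta\in[n]\bigr\}\cup\bigl\{[\theta]:\theta\in[n]\bigr\}.
\]
Any two members of $\Ical$ are nested or disjoint.

A consensus of the $n$ rankings contains the cycle $0\to1\to\cdots\to n\to0$, and hence a cyclic triangle. The next definition records what such triangles will produce.

\begin{definition}[Sunflowers]\label{def:sunflower}
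A \emph{$t$-sunflower} of a class $\Gamma$ is a tuple of points $(z_0;z_1,\ldots,z_t)$, not necessarily distinct, such that every $\gamma\in\Gamma$ satisfies
\begin{align*}
\gamma(z_0)=1&\quad\Longrightarrow\quad\gamma(z_i)=1\text{ for all }i\in[t],\\
\gamma(z_0)=0&\quad\Longrightarrow\quad\gamma(z_i)=1\text{ for at most one }i\in[t].
\end{align*}
A function $h$ \emph{flips} the sunflower if $h(z_i)\neq h(z_0)$ for every $i\in[t]$. It \emph{raises} the sunflower if, in addition, $h(z_0)=0$.
\end{definition}

If each point is viewed as the vector of its labels under $\Gamma$, then a function that flips a $t$-sunflower has block sensitivity at least $t$, in the sense of Nisan \cite{nisan1991}. No member of $\Gamma$ flips a $2$-sunflower.

\subsection{Gluing along edges}

We define finite classes $\Gamma_1,\ldots,\Gamma_n$. The class $\Gamma_1$ has two points and one concept, which takes both values.

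Suppose that $t<n$ and that $\Gamma_t$ has been defined on a domain $Z_t$. Let $\Scal$ be its set of $t$-sunflowers, which is nonempty because it contains the constant tuples. Apply Lemma~\ref{lem:lifts} with $B$ a single element, $q=n$, one tuple for each member of $\Scal$, $\eta=1/|\Scal|$, and $K=n|Z_t|$. This gives a vertex set $V$ and a family of \emph{edges} $e=(v_1,\ldots,v_n)$, each tagged with a sunflower. Two edges share at most one vertex. Moreover,
\begin{equation}\label{eq:many-edges}
|U|\ge\frac{|V|}{|\Scal|}
\quad\Longrightarrow\quad
U\subseteq V\text{ contains more than }n|Z_t||V|\text{ edges with each tag.}
\end{equation}

Every point $x$ of the new domain $Z_{t+1}$ has a \emph{home}, which is a subset of $V$, and a projection $\pi_v(x)\in Z_t$ for each $v$ in its home. There are two kinds of points.
\begin{itemize}
\item For $v\in V$ and $z\in Z_t$, the \emph{pure point} $(v,z)$ has home $\{v\}$ and projection $z$.
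\item Let $e=(v_1,\ldots,v_n)$ have tag $(z_0;z_1,\ldots,z_t)$. For $I\in\Ical$ and $i\in\{0,1,\ldots,t\}\setminus\{1\}$, the \emph{glued point} $x^e_{I,i}$ has home $e$ and projections
\begin{equation}\label{eq:glued}
\pi_{v_\theta}(x^e_{I,i})=
\begin{cases}
z_i,&\theta\in I,\\
z_1,&\theta\notin I.
\end{cases}
\end{equation}
\end{itemize}
The class $\Gamma_{t+1}$ consists of the concepts
\[
g_{v,\gamma}(x)=
\begin{cases}
\gamma(\pi_v(x)),&v\text{ is in the home of }x,\\
0,&\text{otherwise},
\end{cases}
\qquad v\in V,\ \gamma\in\Gamma_t.
\]

\begin{lemma}[Traces on one edge]\label{lem:traces}
On the glued points $x^e_{I,i}$ of a fixed edge $e$, each concept of $\Gamma_{t+1}$ is constant or has one of the forms
\[
\alpha_\theta(I,i)=\ind\{\theta\notin I\},
\qquad
\beta_{\theta,j}(I,i)=\ind\{\theta\in I,\ i=j\},
\]
where $\theta\in[n]$ and $2\le j\le t$.
\end{lemma}

\begin{proof}
If $v\notin e$, then $g_{v,\gamma}$ vanishes on these points. Let $v=v_\theta$. By Definition~\ref{def:sunflower}, either $\gamma$ is constant on the tag of $e$, or $\gamma(z_j)=1$ for exactly one index $j$, and that index is positive. Equation~\eqref{eq:glued} gives a constant in the first case, $\alpha_\theta$ when $j=1$, and $\beta_{\theta,j}$ when $j\ge2$.
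\end{proof}

\subsection{A tree of frames}

Write $\Gamma=\Gamma_n$ and $Z=Z_n$. Let $w_0=|\Gamma|$ and $w_{i+1}=w_i+w_i^n$, and set
\begin{equation}\label{eq:parameters}
w=w_{2^{|Z|}},
\qquad
m=nw|Z|^{n+1},
\qquad
J=2^m+1,
\qquad
\eta_j=2^{-(w+1)(j-1)}.
\end{equation}
Call a map $\sigma:[m]\to Z$ \emph{admissible} if, for every $\gamma\in\Gamma$, the function $\gamma\circ\sigma$ is identically $1$ or takes the value $1$ at most once. Constant maps are admissible.

For integers $L_2,\ldots,L_J$ chosen below, let
\[
B_0=[m],
\qquad
B_1=[m]\times Z,
\qquad
B_{j+1}=B_j\times[L_{j+1}]\quad(1\le j<J).
\]
The domain of $\Ccal_n$ is $\Xcal_n=B_J$. We identify each element of $B_j$ with the set of its extensions in $\Xcal_n$, and call this set a \emph{bag} of depth $j$. The bags of a given depth partition $\Xcal_n$ into parts of equal size.

A \emph{frame} of depth $j$ will be an injective map $\nu:[m]\times Z\to B_j$ such that all points of $\nu(y,z)$ have first coordinate $y$. Its \emph{support} is the union of its bags. The only frame of depth $1$ is the identity.

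Suppose the frames of depth $j<J$ have been chosen. For each such frame $\nu$ and each admissible $\sigma$, form the tuple of bags
\[
\bigl(\nu(y,\sigma(y))\bigr)_{(y,z)\in[m]\times Z}.
\]
Apply Lemma~\ref{lem:lifts} to all these tuples at once, with $B=B_j$, $\eta=\eta_{j+1}$, and $K=1$. This determines $L_{j+1}$, and the lifts are the frames of depth $j+1$. A lift $\nu'$ belonging to $(\nu,\sigma)$ is called a \emph{$\sigma$-child} of $\nu$. It satisfies
\begin{equation}\label{eq:child}
\nu'(y,z)\subseteq\nu(y,\sigma(y))
\qquad\text{for all }y,z.
\end{equation}
Two different frames of the same depth share at most one bag.

The class $\Ccal_n$ has one concept for each frame $\nu$ and each $\gamma\in\Gamma$:
\begin{equation}\label{eq:concept}
c_{\nu,\gamma}(x)=
\begin{cases}
\gamma(z),&x\in\nu(y,z),\\
0,&x\text{ is outside the support of }\nu.
\end{cases}
\end{equation}
Finally, let $\Xcal=\bigsqcup_{n\ge3}\Xcal_n$, and let $\Ccal$ be the union of the classes $\Ccal_n$, with every concept extended by zero. Both $\Xcal$ and $\Ccal$ are countable.

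\subsection{The dimension stays bounded}

The induction is simplest for a property weaker than shattering. A set $Q$ of at least four points is \emph{rich} for a class if, for every $P\subseteq Q$ of size one or two, some concept equals $0$ on $P$ and $1$ on $Q\setminus P$. We call such a concept a \emph{witness} for $P$. Witnesses are nonconstant on $Q$. Every shattered set of size at least four is rich, as is every subset of size at least four of a rich set.

\begin{lemma}\label{lem:rich}
None of $\Gamma_1,\ldots,\Gamma_n$ has a rich set of size six.
\end{lemma}

\begin{proof}
The claim is trivial for $\Gamma_1$. Assume it for $\Gamma_t$.

We first show that four glued points of the same edge are never rich. Since the intervals in $\Ical$ are nested or disjoint, the functions $\alpha_\theta$ of Lemma~\ref{lem:traces} shatter no pair of points. The same holds for the functions $\beta_{\theta,j}$ together with the zero function. By the Sauer--Shelah lemma, each of these two families has at most five traces on four points. One trace of the second family is zero, so there are at most nine nonconstant traces in all. Richness requires $\binom41+\binom42=10$.

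Now suppose that a set $Q$ of size six is rich for $\Gamma_{t+1}$. Two distinct vertices lie in at most one edge. By the previous paragraph, it follows that
\begin{equation}\label{eq:three}
\text{at most three points of $Q$ have two given distinct vertices in their homes.}
\end{equation}
Choose a witness $g_{v,\gamma}$ for every subset of $Q$ of size one or two. Two witnesses for singletons both equal $1$ on four points, so by \eqref{eq:three} they use the same vertex $v$. This vertex is therefore in the home of every point of $Q$. A witness for a pair equals $1$ on four points, so it also uses $v$.

All witnesses thus factor through $\pi_v$ on $Q$. They separate the six points, and so $\pi_v(Q)$ is a rich set of size six for $\Gamma_t$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:vc}
We have $\VC(\Ccal_n)\le8$ for every $n\ge3$, and $\VC(\Ccal)\le8$.
\end{proposition}

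\begin{proof}
Suppose that $\Ccal_n$ shatters a set $Q$ of nine points. Let $j_0\ge0$ be the least depth at which $Q$ meets two bags, and choose $x,x'\in Q$ in different bags of that depth. Frames of depth less than $j_0$ give concepts that are constant on $Q$.

Consider the frames of depth at least $j_0$ whose supports contain both $x$ and $x'$. There is at most one at each depth, because two of them would share two bags. By Equation~\eqref{eq:child}, these frames form a chain of successive children with decreasing supports. Choose $x''\in Q\setminus\{x,x'\}$ lying in the fewest of these supports. Every frame in the chain whose support contains $x''$ then has all of $Q$ in its support.

Let $c_{\nu,\gamma}$ be nonconstant on $Q$ and equal to $1$ at $x,x',x''$. Then $\nu$ belongs to the chain and its support contains $Q$. We claim that $\nu$ is the deepest frame with these two properties. Otherwise $Q$ lies in the support of a $\sigma$-child of $\nu$, for some admissible $\sigma$. By Equations~\eqref{eq:child} and~\eqref{eq:concept}, the concept then takes the value $\gamma(\sigma(y))$ at each point of $Q$ with first coordinate $y$. If $j_0\ge1$, all points of $Q$ have the same first coordinate, so the concept is constant on $Q$. If $j_0=0$, then $x$ and $x'$ have different first coordinates, so $\gamma\circ\sigma$ takes the value $1$ twice and is identically $1$. Both cases contradict nonconstancy.

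All such concepts therefore come from a single frame $\nu$. Since $Q$ is shattered, they include a witness for every subset of size one or two of $Q\setminus\{x,x',x''\}$. Mapping each point of $\nu(y,z)$ to $z$ produces a rich set of size six for $\Gamma$, contrary to Lemma~\ref{lem:rich}.

A nonempty set shattered by $\Ccal$ receives the all-ones labeling, so it lies in one block $\Xcal_n$. Concepts from other blocks vanish there. The argument above used only nonconstant labelings, so it applies to $\Ccal$ as well.
\end{proof}

\section{Every envelope shatters or has a large hollow star}

We show that every $n$-closed envelope of $\Ccal_n$ shatters $n$ points. The first step concerns envelopes of $\Gamma$.

\subsection{Cyclic triangles enlarge sunflowers}

At each vertex $v$, the envelope commits to a concept and a sunflower. Each edge carries a guess of what its vertices will choose. If the concept at $v$ behaves differently on many edges than on the pure points, it already flips a large sunflower. Otherwise some edge guesses correctly and displays Condorcet's profile.

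\begin{lemma}[Growth of sunflowers]\label{lem:growth}
Let $1\le t\le n$, and let $\Hcal$ be an $n$-closed envelope of $\Gamma_t$. Some member of $\Hcal$ flips an $n$-sunflower of $\Gamma_t$ or raises a $t$-sunflower of $\Gamma_t$.
\end{lemma}

\begin{proof}
The single concept of $\Gamma_1$ raises a $1$-sunflower. Assume the statement for some $t<n$. Let $\Hcal$ be an $n$-closed envelope of $\Gamma_{t+1}$, no member of which flips an $n$-sunflower of $\Gamma_{t+1}$.

For $v\in V$, the restriction of $\Hcal$ to the pure points $\{v\}\times Z_t$ is an $n$-closed envelope of $\Gamma_t$. A sunflower of $\Gamma_t$ placed on these points is a sunflower of $\Gamma_{t+1}$, because the concepts $g_{v',\gamma}$ with $v'\neq v$ vanish there. The induction hypothesis therefore provides $S_v\in\Scal$ and $h_v\in\Hcal$ such that $z\mapsto h_v(v,z)$ raises $S_v$.

Call an edge $e$ \emph{spoiled} by $(v,z)$ if $v\in e$ and some glued point $x$ of $e$ satisfies
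\[
\pi_v(x)=z,
\qquad
h_v(x)\neq h_v(v,z).
\]
Suppose that $n$ different edges are spoiled by $(v,z)$, and choose corresponding points $x_1,\ldots,x_n$. Each $g_{v,\gamma}$ is constant on the tuple $((v,z);x_1,\ldots,x_n)$. For $v'\neq v$, the concept $g_{v',\gamma}$ vanishes at $(v,z)$. It equals $1$ at no more than one $x_i$, since at most one edge contains both $v$ and $v'$. The tuple is thus an $n$-sunflower flipped by $h_v$, which we have excluded.

Hence fewer than $n|Z_t||V|$ edges are spoiled in total. Some $S\in\Scal$ equals $S_v$ for at least $|V|/|\Scal|$ vertices. By \eqref{eq:many-edges}, there is an unspoiled edge $e=(v_1,\ldots,v_n)$ with tag $S$ and with $S_{v_\theta}=S$ for every $\theta$. Write $x_{I,i}=x^e_{I,i}$. Equation~\eqref{eq:glued} gives
\[
h_{v_\theta}(x_{I,0})=\ind\{\theta\notin I\},
\qquad
h_{v_\theta}(x_{I,i})=1\quad(2\le i\le t).
\]
On the points $x_{I,0}$, these concepts are exactly the $n$ cyclic rankings.

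Let $h\in\Hcal$ be a consensus of $h_{v_1},\ldots,h_{v_n}$. Then
\[
h(x_{\{\theta\},0})=1\quad(\theta\in[n]),
\qquad
h(x_{[n],0})=0,
\qquad
h(x_{I,i})=1\quad(2\le i\le t).
\]
Let $b$ be least with $h(x_{[b],0})=0$. Since $[1]=\{1\}$, we have $b\ge2$, and $h$ orients the cyclic triangle
\[
0\longrightarrow b-1\longrightarrow b\longrightarrow0.
\]
Consider the tuple
\begin{equation}\label{eq:new-sunflower}
\bigl(x_{[b],0};\ x_{[b-1],0},\ x_{\{b\},0},\ x_{[b],2},\ldots,x_{[b],t}\bigr).
\end{equation}
The concept $h$ is $0$ on its first point and $1$ on the other $t+1$ points.

It remains to check that \eqref{eq:new-sunflower} is a sunflower, for which we use Lemma~\ref{lem:traces}. Constant functions satisfy Definition~\ref{def:sunflower}. If $\theta>b$, then $\alpha_\theta$ is identically $1$ on the tuple. If $\theta=b$, it equals $1$ only at $x_{[b-1],0}$. If $\theta<b$, it equals $1$ only at $x_{\{b\},0}$. Finally, $\beta_{\theta,j}$ can equal $1$ only at $x_{[b],j}$. Thus $h$ raises a $(t+1)$-sunflower.
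\end{proof}

Taking $t=n$ gives the statement needed in the second stage.

\begin{corollary}\label{cor:flip}
Every $n$-closed envelope of $\Gamma$ has a member that flips an $n$-sunflower of $\Gamma$.
\end{corollary}

\subsection{One sunflower for many copies}

A frame holds $m$ copies of $Z$, and the envelope may treat them differently. A bounded list of concepts nevertheless serves all of them.

Fix an $n$-closed envelope $\Hcal$ of $\Ccal_n$ and a frame $\nu$. Let
\[
T_0=\{c_{\nu,\gamma}:\gamma\in\Gamma\}.
\]
Obtain $T_{i+1}$ from $T_i$ by adding one consensus in $\Hcal$ for each $n$-tuple of members of $T_i$. Put $T(\nu)=T_{2^{|Z|}}$. Then $T(\nu)\subseteq\Hcal$ and $|T(\nu)|\le w$, where $w$ is defined in Equation~\eqref{eq:parameters}.

\begin{lemma}[Common sunflower]\label{lem:common}
Choose any points $x_{y,z}\in\nu(y,z)$. There are $h\in T(\nu)$, an $n$-sunflower $(z_0;z_1,\ldots,z_n)$ of $\Gamma$, and distinct $y_1,\ldots,y_n\in[m]$ such that
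\[
h(x_{y_i,z_i})\neq h(x_{y_i,z_0})
\qquad\text{for every }i\in[n].
\]
\end{lemma}

\begin{proof}
Fix $y$, and let
\[
T_i^y=\{z\mapsto h(x_{y,z}):h\in T_i\}\subseteq\{0,1\}^Z.
\]
These classes increase with $i$, and $T_0^y=\Gamma$. Hence $T_i^y=T_{i+1}^y$ for some $i<2^{|Z|}$. Every $n$-tuple from $T_i^y$ has a consensus in $T_{i+1}^y$, so this class is $n$-closed. By Corollary~\ref{cor:flip}, there is $h\in T(\nu)$ such that $z\mapsto h(x_{y,z})$ flips an $n$-sunflower of $\Gamma$.

There are at most $w|Z|^{n+1}$ possibilities for the concept and the sunflower. Since $m=nw|Z|^{n+1}$, some possibility occurs for $n$ different values of $y$.
\end{proof}

\subsection{Accumulating patterns}

We now descend the tree of frames. Each step retains all patterns found so far and adds a new one.

\begin{proposition}\label{prop:shatter}
Every $n$-closed envelope $\Hcal$ of $\Ccal_n$ shatters $n$ points.
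\end{proposition}

\begin{proof}
Suppose not. For $j=1,\ldots,J$, we construct a frame $\nu$ of depth $j$, concepts $f_1,\ldots,f_{j-1}\in\Hcal$, distinct patterns $p_1,\ldots,p_{j-1}\in\{0,1\}^{[m]}$, and sets $G_{y,z}\subseteq\nu(y,z)$ such that
\begin{equation}\label{eq:invariant}
|G_{y,z}|\ge\eta_j|\nu(y,z)|,
\qquad
f_a(x)=p_a(y)\quad\text{for all }a<j\text{ and }x\in G_{y,z}.
\end{equation}
For $j=1$, take the unique frame and its whole bags.

Suppose these objects are given at depth $j$. Since $|T(\nu)|\le w$, each $G_{y,z}$ has a subset $G'_{y,z}$ on which every member of $T(\nu)$ is constant, with
\begin{equation}\label{eq:refined}
|G'_{y,z}|\ge2^{-w}\eta_j|\nu(y,z)|=2\eta_{j+1}|\nu(y,z)|.
\end{equation}
Choose $x_{y,z}\in G'_{y,z}$ and apply Lemma~\ref{lem:common}. For $A\subseteq[n]$, define
\[
\sigma_A(y)=
\begin{cases}
z_i,&y=y_i\text{ with }i\in A,\\
z_0,&\text{otherwise},
\end{cases}
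\qquad
p^A(y)=h(x_{y,\sigma_A(y)}).
\]
Each $\sigma_A$ is admissible by Definition~\ref{def:sunflower}. Moreover, $p^A(y_i)\neq p^{\varnothing}(y_i)$ exactly when $i\in A$. The patterns $p^A$ therefore give all $2^n$ labelings of $y_1,\ldots,y_n$.

If every $p^A$ were among $p_1,\ldots,p_{j-1}$, then by \eqref{eq:invariant} the concepts $f_a$ would shatter the $n$ points $x_{y_i,z_0}$. So some $p^A$ is new. When $j=J$ this is a contradiction, since the list already contains all $2^m$ patterns.

When $j<J$, set $f_j=h$, $p_j=p^A$, and $\sigma=\sigma_A$. Call a bag of depth $j+1$ inside $\nu(y,\sigma(y))$ \emph{dense} if at least an $\eta_{j+1}$ fraction of its points lie in $G'_{y,\sigma(y)}$. By Equation~\eqref{eq:refined}, for each $y$ at least an $\eta_{j+1}$ fraction of these bags are dense. Lemma~\ref{lem:lifts}(ii) gives a $\sigma$-child $\nu'$ all of whose bags are dense. The sets
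\[
\nu'(y,z)\cap G'_{y,\sigma(y)}
\]
then have the size required by \eqref{eq:invariant}. On them, each earlier $f_a$ still equals $p_a(y)$, and $f_j$ equals $p_j(y)$ because $h$ is constant on $G'_{y,\sigma(y)}$. This completes the step to depth $j+1$.
\end{proof}

Together with Lemma~\ref{lem:closed}, this proves the finite statement.

\begin{corollary}\label{cor:finite}
Every envelope of $\Ccal_n$ shatters $n$ points or has a hollow star with at least $n$ points.
\end{corollary}

\subsection{Failure of optimal proper learning}

The last step is the coupon-collector argument of \cite{bousquet2020}, which we include for completeness.

\begin{lemma}\label{lem:coupon}
For every $\delta\in(0,1)$ and all sufficiently large $q$, a class $\Hcal$ with a hollow star of size $q$ satisfies
\[
\Mprop_{\Hcal}(1/q,\delta)>\tfrac12\,q\log q.
\]
\end{lemma}

\begin{proof}
Choose $i\in[q]$ uniformly, and draw $N=\lfloor\frac12q\log q\rfloor$ examples uniformly from the star with its $i$th example removed. This distribution is realizable. The output of a proper learner mislabels some example of the star; let $j$ be the least such index. If $j\neq i$, the error is at least $1/(q-1)>1/q$.

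Given the sample and the learner's randomness, $i$ is uniform on the unobserved indices. The number of unobserved indices other than $i$ has mean
\[
(q-1)\left(1-\frac1{q-1}\right)^N=(1+o(1))\sqrt q.
\]
Its variance is at most its mean, because the corresponding indicators are negatively correlated. Hence $\Prb[j=i]=o(1)$, uniformly over learners. For large $q$, some fixed $i$ gives failure probability greater than $\delta$. Smaller samples cannot do better, since a learner may discard examples.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:vc} gives the dimension bounds, and Corollary~\ref{cor:finite} gives the finite statement. Let $\Hcal$ be an envelope of $\Ccal$. Its restriction to $\Xcal_n$ is an envelope of $\Ccal_n$. If $\VC(\Hcal)$ is finite, then $\Hcal$ has a hollow star of size at least $n$ for every sufficiently large $n$, and Lemma~\ref{lem:coupon} gives the bound on the limit superior. If $\VC(\Hcal)$ is infinite, the usual lower bound on large shattered sets makes the sample complexity infinite for every $\varepsilon<1/2$.
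\end{proof}

\section{Littlestone classes can be repaired}

The class $\Ccal$ contains arbitrarily long threshold patterns, and so has infinite Littlestone dimension. Every counterexample must have this feature. The proof uses the splitting argument for stable graphs of Malliaris and Shelah \cite{malliaris2014}, which Malliaris and Moran developed for Littlestone classes \cite{malliaris-moran}.

\begin{proposition}\label{prop:littlestone}
A class $\mathcal G$ of Littlestone dimension $\ell<\infty$ has an envelope with the same VC and Littlestone dimensions and with dual Helly number at most $2(\ell+2)^\ell$.
\end{proposition}

\begin{proof}
Let $\Hcal$ consist of all functions whose restriction to every set of at most $\ell+1$ points is realizable by $\mathcal G$. A branch of a mistake tree of depth $\ell+1$ involves at most $\ell+1$ points, and $\VC(\mathcal G)+1\le\ell+1$. Both dimensions are therefore unchanged. The class $\Hcal$ is compact in the product topology, so it suffices to bound the sizes of its hollow stars.

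Suppose there is a hollow star of size $q>2(\ell+2)^\ell$, and let $h_i\in\Hcal$ realize all but its $i$th example. Start with $W=\{h_1,\ldots,h_q\}$. Whenever a point splits $W$ into two parts, each of size at least $|W|/(\ell+2)$, replace $W$ by a part of smaller Littlestone dimension. This happens at most $\ell$ times, so the final set has more than two members.

Let $h$ be the majority vote of the final set. At each point, fewer than $|W|/(\ell+2)$ members disagree with $h$. On any $\ell+1$ points some member therefore agrees with $h$, and so $h\in\Hcal$. At each point of the star, at most one member has the wrong label. Thus $h$ realizes the star, a contradiction.
\end{proof}

\section{Discussion}

Theorem~\ref{thm:main} does not say that an optimal learner for $\Ccal$ needs complicated outputs. Majorities of three concepts already give optimal expected error \cite{adenali2024}, and they form a VC class. The difficulty is that the added concepts become targets themselves. Filling their hollow stars requires further concepts, and for $\Ccal$ this process cannot stop at any finite dimension.

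The theorem excludes every kind of envelope in which hollow stars are bounded, and extremal classes are one such kind. Restrictions and complements of extremal classes are extremal, and extremal classes are connected in the Hamming cube \cite{bandelt2006}. On the points of a hollow star of size $q$, its labeling is an isolated member of the complement. It is then the only missing labeling, so $q-1$ points are shattered. Every extremal or maximum envelope of $\Ccal_n$ therefore has VC dimension at least $n-1$, and the function sought in \cite[Open Question~1]{chase2024} does not exist. Another kind comes from Kane et al., who showed that two parties can decide realizability with polylogarithmic communication exactly when the VC dimension and the sizes of hollow stars are bounded \cite{kane2019}. No envelope of $\Ccal$ admits such a protocol.

We have not optimized the constant eight, and we do not know the least dimension at which the theorem holds. The classes $\Ccal_n$ are extremely large. The sample-complexity bound holds along a sequence of accuracies that depends on the envelope, and we do not claim it for every small $\varepsilon$.

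\section{Conclusion}

The Condorcet class has VC dimension at most eight, so an improper learner needs only $O(1/\varepsilon)$ examples at fixed confidence. Yet no class containing it has a proper learner that uses
\[
o\!\left(\frac1\varepsilon\log\frac1\varepsilon\right)
\]
examples. Enlargement recovers the optimal dependence on $\varepsilon$ for every Littlestone class, but it cannot do so for every VC class.

\end{document}
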